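\documentclass[10pt]{article}

\usepackage{amsthm,amsmath,amssymb,natbib}

\def\Var{{\rm Var}\,}
\def\E{{\rm E}\,}
\def\Exp{\mathrm{Exp}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The Exponential Distribution Is the Least Favorable\\ Log-Concave Population for Ranges and Quasi-Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sills and Champ (2018) show that when the standard deviation of an exponential population is estimated from the ranges of subsamples, the subsamples should have size four. We show that the exponential population is the exact worst case in a large nonparametric class. For every sample size, the range and each quasi-range of a sample from a log-concave population, or more generally a bi-log-concave one, are smaller in the star order than their exponential counterparts. It follows that the ``rule of fours'' is the minimax design for the whole class, even when quasi-ranges are allowed, and that the classical range tests for equality of scale keep their level throughout the class when exponential critical values are used. The proof rests on a sharp inequality of isoperimetric type. We also prove that for every population in the class, subsamples of size four are more efficient than smaller ones.
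\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots,X_n$ be independent observations with continuous distribution function $F((x-\mu)/\sigma)$, where $F$ has variance $1$, and let
\[ X_{1:n}\le X_{2:n}\le\cdots\le X_{n:n} \]
be their order statistics. For $1\le j\le n/2$, put
\[ R_{n,j}=X_{n+1-j:n}-X_{j:n}. \]
Thus $R_n=R_{n,1}$ is the range, and the other $R_{n,j}$ are the \emph{quasi-ranges}. The precision with which a multiple of $R_{n,j}$ estimates $\sigma$ is measured by
\[ C_{n,j}(F)=\frac{(\E R_{n,j})^2}{\Var R_{n,j}},\qquad C_n(F)=C_{n,1}(F). \]

\citet{GW} split a normal sample into subsamples and estimate $\sigma$ by a weighted sum of their ranges. Their computations favor subsamples of size eight. \citet{SC} prove that the best size for an exponential population is four, and they ask about other populations and about quasi-ranges. The answer depends on $F$, and so does the level of any test built from ranges. The effect of non-normality on the coefficient of variation of the range was already studied by \citet{Cox}. Since $F$ is seldom known when the subsamples are planned, one would like to know the worst that can happen over a broad class of populations, and which design is best against it.

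Following \citet{DKW}, call a nondegenerate distribution function $F$ \emph{bi-log-concave} if both $\log F$ and $\log(1-F)$ are concave, and write $\cB$ for the class of such $F$. It contains every distribution with a log-concave density, such as the normal, logistic, Laplace, uniform, Rayleigh and exponential distributions. It also contains distributions with any number of modes. Each $F\in\cB$ is continuous, has moments of all orders, and has a positive continuous density on $\{0<F<1\}$ \citep[\S2]{DKW}.

Recall that for positive random variables $T$ and $T_0$ with distribution functions $G$ and $G_0$, the \emph{star order} $T\le_*T_0$ means that
\[ G_0^{-1}(p)/G^{-1}(p)\ \text{ is nondecreasing for } 0<p<1. \]
In other words, the ratio of a higher to a lower quantile is always at least as large for $T_0$ as for $T$. This order passes from two populations to any single order statistic, because an increasing transformation of the observations transforms each order statistic in the same way. That argument is not available for a difference of two order statistics.

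\citet{BP} compare linear combinations of order statistics from populations that are star or convex ordered, and \citet{BT} bound the variance of an order statistic when the hazard rate is increasing. \citet{Yu} proves star order comparisons for order statistics and spacings of exponential observations with unequal rates. None of these results identifies the extremal population for the range. For $n=2$ and a log-concave density the answer is classical, since $|X_1-X_2|$ then has a log-concave density. We know of no earlier sharp result for the range with $n\ge3$.

Here we show that the exponential population is extremal in $\cB$ for every $n$ and $j$.

\section{Precise Statement of the Problem}

A superscript $\Exp$ indicates a statistic computed from standard exponential observations. Our main theorem is the following.

\begin{theorem}[The Exponential Population Is Least Favorable]\label{main}
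If $F\in\cB$, $n\ge2$ and $1\le j\le n/2$, then
\[ R_{n,j}\le_* R_{n,j}^{\Exp}. \]
\end{theorem}

\begin{remark}
Neither half of the hypothesis can be dropped. A Pareto distribution has $\log F$ concave, but its range has a polynomial tail, whereas the conclusion forces an exponentially decaying one. Its reflection has $\log(1-F)$ concave.
\end{remark}

\begin{corollary}\label{cor}
Let $F\in\cB$, $n\ge 2$ and $1\le j\le n/2$.
\begin{enumerate}
\item[(a)] For every convex function $\ell$,
\[ \E\ell\big(R_{n,j}/\E R_{n,j}\big)\le \E\ell\big(R^{\Exp}_{n,j}/\E R^{\Exp}_{n,j}\big). \]
In particular,
\begin{equation}\label{Cbound}
C_{n,j}(F)\ge C_{n,j}(\Exp)=\Big(\sum_{i=j}^{n-j}\frac1i\Big)^2\Big/\sum_{i=j}^{n-j}\frac1{i^2}.
\end{equation}
\item[(b)] Let $T_1,\dots,T_m$ be the values of $R_{n,j}$ in independent samples from $F((x-\mu_i)/\sigma)$, $i=1,\dots,m$, and let $\bar T$ be their mean. If $K\subset\mathbb R^m$ is closed, convex and invariant under permutations of the coordinates, then the probability that $(T_1/\bar T,\dots,T_m/\bar T)\notin K$ is largest over $\cB$ when $F$ is exponential.
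\end{enumerate}
\end{corollary}

Part (b) covers the test of \citet{LB}, which rejects for large $\max T_i/\min T_i$, and that of \citet{BCT}, which rejects for large $\max T_i/\sum T_i$. It also covers the retrospective range chart, which signals when some $T_i$ falls outside $[c_1\bar T,c_2\bar T]$. In each case the exponential calculation gives the exact size over $\cB$, so no knowledge of $F$ is needed.

We turn to estimation. A \emph{design} is a partition $(n_1,\dots,n_m)$ of $n$ into parts $n_i\ge2$, together with indices $1\le j_i\le n_i/2$. From the $i$th subsample we compute $R_{n_i,j_i}$. For a given $F$, the best unbiased linear combination $\hat\sigma$ of these independent statistics has
\begin{equation}\label{var}
\Var\hat\sigma=\frac{\sigma^2}{\sum_{i=1}^m C_{n_i,j_i}(F)}.
\end{equation}
The weights in $\hat\sigma$ depend on $F$, but the design is to be chosen in advance. Call a design \emph{minimax} if it minimizes the supremum of \eqref{var} over $F\in\cB$.

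\begin{theorem}[The Minimax ``Rule of Fours'']\label{minimax}
A design is minimax if and only if every $j_i=1$ and its partition is optimal for the exponential population. Thus, if $n=4q+r\ge2$ with $0\le r\le3$, a minimax design uses the ordinary ranges of
\begin{itemize}
\item $q-r$ subsamples of size $4$ and $r$ of size $5$, if $r\le2$ and $q\ge r$;
\item $q$ subsamples of size $4$ and one of size $3$, if $r=3$;
\item the whole sample if $n=2$, and two subsamples of size $3$ if $n=6$.
\end{itemize}
When $r=0$ the minimax variance is $196\sigma^2/(121n)$.
\end{theorem}

The number four is extremal in a second sense. By \eqref{var}, the efficiency of subsamples of size $n$ is proportional to $C_n(F)/n$, and for no member of $\cB$ is this largest below four.

\begin{theorem}\label{four}
For every $F\in\cB$,
\[ \frac{C_2(F)}2\le\frac{C_3(F)}3<\frac{C_4(F)}4. \]
\end{theorem}

\begin{example}
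For $n=22$, the partition $(5,5,4,4,4)$ gives $\Var\hat\sigma\le\frac{2009}{27133}\sigma^2$ for every $F\in\cB$, and no design has a smaller bound.

Next let $T_1,T_2$ be the ranges of independent samples of size $4$ from two populations with the same unknown shape $F\in\cB$ and scales $\sigma_1,\sigma_2$. The Laplace transform of $R_4^{\Exp}$ at $c$ is $6/((1+c)(2+c)(3+c))$, and its distribution function is $(1-e^{-x})^3$. So in the exponential case with equal scales,
\[ P(T_1>7T_2)=\tfrac3{120}-\tfrac3{680}+\tfrac1{2024}<0.0211. \]
By Corollary~\ref{cor}(b), the interval $[T_1/(7T_2),\,7T_1/T_2]$ covers $\sigma_1/\sigma_2$ with probability greater than $0.957$ for every $F\in\cB$.
\end{example}

\section{Proof of Theorem~\ref{main}}

We first express the star order as an inequality for the level curves of $R_{n,j}$. We then rearrange these curves to make them monotone, and solve the resulting variational problem. Symmetrization followed by a uniqueness argument for an Euler--Lagrange equation is a familiar route to sharp Sobolev inequalities. The closest instance known to us is in \citet{Bod}.

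\subsection{Reformulation as a variational problem}

Take $\mu=0$ and $\sigma=1$. Let $Q=F^{-1}$, and for $x>0$ put
\[ \psi_1(x)=-Q(e^{-x}),\qquad \psi_2(x)=Q(1-e^{-x}). \]
Since $F\in\cB$, both functions are concave and have positive continuous derivatives. Also
\begin{equation}\label{zero}
\psi_1(-\log t)+\psi_2(-\log(1-t))=0\qquad(0<t<1).
\end{equation}

\begin{lemma}\label{spacing}
Each spacing $D_i=X_{i+1:n}-X_{i:n}$ is smaller in the star order than an exponential random variable.
\end{lemma}

\begin{proof}
We have $D_i=\psi_1(x)+\psi_2(y)$ at the random point
\[ (x,y)=\big(-\log F(X_{i:n}),\,-\log(1-F(X_{i+1:n}))\big). \]
The density of this point is proportional to $e^{-ix-(n-i)y}$ on the convex set $e^{-x}+e^{-y}<1$. The set of $(x,y,r)$ with $\psi_1(x)+\psi_2(y)>r$ is also convex. Marginals of log-concave functions are log-concave \citep{Pre}, so $-\log P(D_i>r)$ is convex in $r$. It vanishes at $0$, so its ratio to $r$ is nondecreasing.
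\end{proof}

Put $k=n+1-2j$. If $k=1$, then $R_{n,j}=D_j$ and $R^{\Exp}_{n,j}$ is exponentially distributed, so Lemma~\ref{spacing} proves the theorem. For the rest of this section, $k\ge2$.

Define $S$ and $Z$ by
\[ F(X_{j:n})=(1-S)e^{-Z},\qquad 1-F(X_{n+1-j:n})=Se^{-Z}. \]
The two left members have joint density proportional to $(u_1u_2)^{j-1}(1-u_1-u_2)^{k-1}$. Hence $S$ and $Z$ are independent, with densities
\[ w(s)\propto \big(s(1-s)\big)^{j-1}\quad(0<s<1),\qquad b(z)\propto e^{-2jz}(1-e^{-z})^{k-1}\quad(z>0). \]
Let $W$ and $B$ be the corresponding distribution functions. Extended by $0$ for $z\le0$, the function $b$ is Lipschitz on $\mathbb R$. For $z>0$,
\begin{equation}\label{score}
\frac{b'(z)}{b(z)}=\frac{k-1}{e^z-1}-2j.
\end{equation}
In these coordinates $R_{n,j}=\rho(S,Z)$, where
\[ \rho(s,z)=\psi_1\big(z-\log(1-s)\big)+\psi_2\big(z-\log s\big). \]

For $0<s<1$ and $-1/(1-s)\le v\le1/s$, write
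\[ \alpha=1+(1-s)v,\qquad\beta=1-sv,\qquad H(s,v)=s\alpha\log\alpha+(1-s)\beta\log\beta. \]
We also write $\nu=s(1-s)$ throughout. Note that $s\alpha+(1-s)\beta=1$. The function $H$ is strictly convex in $v$, and
\begin{equation}\label{Hfacts}
\begin{gathered}
H(s,0)=0,\qquad H_v=\nu\log(\alpha/\beta),\\
H(s,-v)=H(1-s,v),\qquad 0\le H\le-\log\nu .
\end{gathered}
\end{equation}
For $v\ge0$ we have the better bound $H\le-\log s$.

A \emph{profile} is a locally Lipschitz function $z:(0,1)\to[0,\infty)$ such that $-1/(1-s)\le z'\le1/s$ almost everywhere. Its \emph{volume} and \emph{perimeter} are
\[ \cV(z)=\int_0^1 w\,B(z)\,ds,\qquad \cP(z)=\int_0^1 w\,b(z)\big[z+H(s,z')\big]\,ds. \]

Let $L\le\infty$ be the length of the interval $\{0<F<1\}$. For each $s$, the function $\rho(s,\cdot)$ increases from $0$ to $L$. So for $0<r<L$, the equation $\rho(s,z_r(s))=r$ defines a positive $C^1$ function $z_r$.

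\begin{lemma}\label{level}
We have $-1/(1-s)<z_r'<1/s$. The distribution function $G$ of $R_{n,j}$ has a density $g$, and
\[ G(r)=\cV(z_r),\qquad r\,g(r)\ge\cP(z_r). \]
For the standard exponential population, $z_r(s)=\log(1+s(e^r-1))$ and equality holds.
\end{lemma}

\begin{proof}
Let $a_1,a_2$ be the derivatives of $\psi_1,\psi_2$ at the arguments that occur in $\rho(s,z_r(s))$, and let $t=a_1/(a_1+a_2)$. Then $\rho_z=a_1+a_2$ and
\[ z_r'=\frac{1-t}s-\frac t{1-s}. \]
For $v=z_r'$ this gives $\alpha=(1-t)/s>0$ and $\beta=t/(1-s)>0$, which is the first claim. Subtract \eqref{zero} from $\rho(s,z_r)=r$ and use concavity to obtain
\begin{equation}\label{tangent}
r\ge a_1(z_r+\log\beta)+a_2(z_r+\log\alpha)=\rho_z\cdot\big[z_r+H(s,z_r')\big].
\end{equation}
Clearly $G(r)=P(Z\le z_r(S))=\cV(z_r)$. Since $\partial z_r/\partial r=1/\rho_z$, Tonelli's theorem shows that $g(r)=\int_0^1 w\,b(z_r)/\rho_z\,ds$ is a density for $G$. Now apply \eqref{tangent}.

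For the exponential population, $\psi_1(x)=\log(1-e^{-x})$ and $\psi_2(x)=x$, which gives the stated $z_r$. Here $\psi_2$ is linear and $-\log t$ equals the argument of $\psi_1$, so \eqref{tangent} is an equality.
\end{proof}

Let $G_0$ and $g_0$ be the distribution function and density of $R^{\Exp}_{n,j}$. Define $J$ on $[0,1]$ by
\[ J(G_0(x))=x\,g_0(x)\quad(x>0),\qquad J(0)=J(1)=0. \]
Since $g_0(x)\propto e^{-jx}(1-e^{-x})^{k-1}$, the function $J$ is continuous on $[0,1]$ and smooth on $(0,1)$. The \emph{deficit} of a profile is
\[ \cD(z)=\cP(z)-J(\cV(z)). \]
By Lemma~\ref{level}, the \emph{exponential profiles} $\log(1+s(e^x-1))$, $x>0$, have deficit zero.

\subsection{Statement of the key lemma and reduction to monotone profiles}

\begin{lemma}\label{key}
If $z$ is a positive $C^1$ profile with $-1/(1-s)<z'<1/s$, then $\cD(z)\ge0$.
\end{lemma}

Theorem~\ref{main} follows from this lemma. Indeed, Lemmas~\ref{level} and~\ref{key} give $rg(r)\ge J(G(r))$. The function $x(r)=G_0^{-1}(G(r))$ is locally absolutely continuous on $(0,L)$, and almost everywhere
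\[ r\,x'(r)=\frac{r\,g(r)}{g_0(x(r))}\ge x(r). \]
So $x(r)/r$ is nondecreasing, which is the required star order.

We begin by showing that it suffices to prove $\cD\ge0$ for nondecreasing profiles.

Let $z$ be as in Lemma~\ref{key}. Interpolate it linearly on a fine grid in $[\varepsilon,1-\varepsilon]$, extend by constants to $[0,1]$, and add a small linear function. This produces positive piecewise linear profiles with no zero slope, which converge to $z$ almost everywhere together with their derivatives. Their deficits converge to $\cD(z)$, by \eqref{Hfacts} and dominated convergence. The reduction is therefore completed by the next lemma.

\begin{lemma}\label{rearr}
Let $z$ be a positive piecewise linear profile with finitely many pieces and no zero slope. Let $z^*$ be the nondecreasing function such that $z^*(S)$ and $z(S)$ have the same distribution. Then $z^*$ is a profile and $\cD(z^*)\le\cD(z)$.
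\end{lemma}

\begin{proof}
The function $z^*$ is continuous, and is $C^1$ outside a finite set. Fix a value $y$ in the range of $z$ that is not taken at a corner or an endpoint. Let $s_1,\dots,s_p$ be the solutions of $z(s)=y$, and put $v_l=|z'(s_l)|$. If $z'(s_l)>0$, let $t_l=s_l$ and $I_l=(0,s_l)$. Otherwise let $t_l=1-s_l$ and $I_l=(s_l,1)$. By symmetry,
\[ w(s_l)=w(t_l),\qquad H(s_l,z'(s_l))=H(t_l,v_l),\qquad P(S\in I_l)=W(t_l), \]
and $v_l\le1/t_l$. Let $z^*(s_*)=y$, let $v_*$ be the slope of $z^*$ at $s_*$, and put $W_*=W(s_*)=P(z(S)<y)$. Differentiation with respect to $y$ gives
\begin{equation}\label{coarea}
\frac{w(s_*)}{v_*}=\sum_l\frac{w(t_l)}{v_l}.
\end{equation}

The indicator of $\{z<y\}$ has the same jumps as the sum of the indicators of the $I_l$, so the two differ by a constant. Take the covariance of each with the former, under the law of $S$. This gives
\begin{equation}\label{cov}
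W_*(1-W_*)\le\sum_l\min\big\{W(t_l)(1-W_*),\ W_*(1-W(t_l))\big\}.
\end{equation}
Put $c_l=\min\{t_l/s_*,\,(1-t_l)/(1-s_*)\}$. The function
\[ \frac{W(s)}{s\,w(s)}=\int_0^1 x^{j-1}\Big(\frac{1-sx}{1-s}\Big)^{j-1}dx \]
is nondecreasing. Hence $c_lw(t_l)/w(s_*)\ge W(t_l)/W_*$ when $t_l\le s_*$. By symmetry, $c_lw(t_l)/w(s_*)\ge(1-W(t_l))/(1-W_*)$ when $t_l\ge s_*$. With \eqref{cov}, these inequalities give $\sum_l c_lw(t_l)\ge w(s_*)$.

By \eqref{coarea}, the numbers $\pi_l=v_*w(t_l)/(v_lw(s_*))$ sum to $1$. What we have just proved, together with $c_lv_l\le1/s_*$, says that
\[ v_*\le\sum_l\pi_lc_lv_l\le\frac1{s_*}. \]
In particular $z^*$ is a profile.

Now $H(s,v)$ is the expectation of the convex function $x\log x$ under the two-point distribution with mean $1$ and atoms $1-sv$ and $1+(1-s)v$. The atoms for $(s_*,c_lv_l)$ lie between those for $(t_l,v_l)$, so $H(s_*,c_lv_l)\le H(t_l,v_l)$. Since $H(s_*,\cdot)$ is convex and increasing on $[0,1/s_*]$, it follows that $H(s_*,v_*)\le\sum_l\pi_lH(t_l,v_l)$. That is,
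\[ \frac{w(s_*)H(s_*,v_*)}{v_*}\le\sum_l\frac{w(s_l)H(s_l,z'(s_l))}{|z'(s_l)|}. \]
Multiply by $b(y)$ and integrate over $y$. The result is that $\int w\,b(z)H(s,z')\,ds$ does not increase when $z$ is replaced by $z^*$. The other terms of $\cD$ depend only on the distribution of $z(S)$.
\end{proof}

\subsection{Solving the variational problem}

Suppose that the infimum of $\cD$ over nondecreasing profiles is negative. We shall show that it is attained at an exponential profile. Since such a profile has deficit zero, this contradiction will prove Lemma~\ref{key}.

\medskip\noindent\emph{Step 1. A minimizer exists.}
A nondecreasing profile extends continuously to $s=1$ and satisfies $z(s)\ge z(1)+\log s$. Along a sequence with $z(1)\to\infty$ we therefore have $\cV\to1$, and so $\liminf\cD\ge0$. Thus a minimizing sequence is bounded. A subsequence converges uniformly on each $[\varepsilon,1]$ to a nondecreasing profile $z$, and the derivatives converge weakly in $L^2[\varepsilon,1]$. The volumes converge. The perimeter is lower semicontinuous along this subsequence, because $H$ is nonnegative, convex in $v$, and bounded for $s\ge\varepsilon$, $v\ge0$. So $z$ is a minimizer.

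Since $\cD(z)<0$, we have $0<\cV(z)<1$. Let $\eta=J'(\cV(z))$ and $v=z'$, and let $(s_0,1)$ be the interval on which $z>0$. From now on $b$, $H$, $\alpha$ and $\beta$ are evaluated along $z$.

\medskip\noindent\emph{Step 2. The Euler--Lagrange equation.}
On $(s_0,1)$ define
\[ A=b'(z)(z+H)+(1-\eta)\,b(z),\qquad \Theta(s)=-\int_s^1 wA . \]
The function $A$ is integrable, and is bounded near $1$.

For $\varepsilon$ of either sign, $\max(z+\varepsilon,0)$ is a nondecreasing profile. The interval $(0,s_0)$ contributes $O(|\varepsilon|^k)=O(\varepsilon^2)$ to its volume and perimeter. Differentiating its deficit at $\varepsilon=0$, by dominated convergence, gives $\int_{s_0}^1wA=0$. Thus
\begin{equation}\label{ends}
\Theta(s_0)=\Theta(1)=0.
\end{equation}

Next let $\tilde v$ be measurable, with $0\le\tilde v\le1/s$, and equal to $v$ outside a compact subinterval of $(s_0,1)$. For $0\le\varepsilon\le1$, the function $z+\varepsilon\int_0^s(\tilde v-v)$ is a nondecreasing profile. Bound its deficit from above using the convexity of $H$, let $\varepsilon\downarrow0$, and apply Fubini's theorem. We find that
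\[ \int_{s_0}^1\Big\{wb\,\big[H(s,\tilde v)-H(s,v)\big]-\Theta\,(\tilde v-v)\Big\}\,ds\ge0. \]
So for almost every $s$, the number $v(s)$ minimizes $u\mapsto wb\,H(s,u)-\Theta u$ on $[0,1/s]$. On that interval $H_v$ increases from $0$ to $\infty$. Therefore $v<1/s$, and
\[ wb\nu\theta=\max(\Theta,0),\qquad\text{where }\theta=\log(\alpha/\beta)\ge0. \]

On a component of the open set $\{\Theta<0\}$ we would have $v=0$, so $z$ and $A$ would be constant there. By \eqref{ends}, $\Theta$ vanishes at both ends of the component. Since $\Theta'=wA$, this forces $\Theta=0$ on the component, which is absurd. Hence $\Theta\ge0$, and
\begin{equation}\label{EL0}
\Theta=wb\nu\theta,\qquad\Theta'=wA .
\end{equation}
In terms of $\theta$,
\begin{equation}\label{param}
\beta=\frac1{1+s(e^\theta-1)},\qquad\alpha=e^\theta\beta,\qquad z'=v=(e^\theta-1)\beta .
\end{equation}
Thus $(z,\Theta)$ solves a smooth system of differential equations on $(s_0,1)$, and all of these functions are smooth there.

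\medskip\noindent\emph{Step 3. A monotone quantity.}
Put $\xi=z+\log\beta$ and $Y=e^z-1$. From \eqref{param} and $s\alpha=s+\nu v$ we obtain
\begin{equation}\label{ids}
\begin{gathered}
\xi'=-s\alpha\theta',\qquad(\xi+s\theta)'=\theta-\nu v\theta',\qquad z+H=\xi+s\theta+\nu v\theta,\\
Y=e^\xi-1+se^\xi(e^\theta-1),\qquad Y'=e^\xi(e^\theta-1).
\end{gathered}
\end{equation}
Expand $(wb\nu\theta)'=wA$ and divide by $wb$. Using $(w\nu)'=j(1-2s)w$, \eqref{score} and \eqref{ids}, we get
\begin{equation}\label{EL}
\nu\theta'+j\theta+2j\xi-(k-1)\frac{\xi+s\theta}Y=1-\eta .
\end{equation}
Differentiating once more gives
\[ (\nu\theta')'+\Big[j(1-2s)+\nu v\,\frac{b'(z)}{b(z)}\Big]\theta'
=\frac{k-1}{Y^2}\Big[\theta(e^\xi-1)-\xi e^\xi(e^\theta-1)\Big]. \]
After multiplication by $wb\nu$ this reads
\[ (wb\nu^2\theta')'=-\gamma\,\theta\xi,\qquad
\gamma=\frac{(k-1)wb\nu e^\xi}{Y^2}\int_0^1\big(e^{\theta x}-e^{-\xi x}\big)\,dx . \]
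Here $\gamma>0$, since $\theta+\xi=z+\log\alpha>0$. Consequently $\Omega=wb\nu^2\theta'\xi$ satisfies
\begin{equation}\label{mono}
\Omega'=-\gamma\,\theta\xi^2-s\alpha\,wb\nu^2(\theta')^2\le0 .
\end{equation}

As $s\to1$, we have $\Theta=O((1-s)^j)$, while $wb\nu$ has exact order $(1-s)^j$. So $\theta$ is bounded near $1$. Then $\xi$ is bounded, because $z-\theta\le\xi\le z$, and $\nu\theta'$ is bounded by \eqref{EL}. Hence $\Omega(1-)=0$. By \eqref{mono}, $\Omega\ge0$ on $(s_0,1)$. Thus
\begin{equation}\label{sign}
\theta'\xi\ge0,\qquad(\xi^2)'=-2s\alpha\theta'\xi\le0 .
\end{equation}

\medskip\noindent\emph{Step 4. The function $\xi$ is nowhere negative.}
Suppose $\xi(s_1)<0$. By \eqref{sign}, on $(s_0,s_1]$ we have $\xi\le\xi(s_1)$ and $\theta'\le0$. There $\log(1-sv)=\xi-z\le\xi(s_1)$, so $v\ge c/s$ for some $c>0$. Since $z\ge0$, this forces $s_0>0$, and so $z(s_0)=0$.

As $s\downarrow s_0$, the function $\theta$ increases to a limit in $(0,\infty]$, and hence $v$ tends to some $v_0\in(0,1/s_0]$. Both $\Theta$ and $b$ tend to $0$, and so does $b(z)/b'(z)$. By \eqref{EL0} and l'H\^opital's rule,
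\[ \lim_{s\downarrow s_0}H_v(s,v)=\frac1{w(s_0)}\lim_{s\downarrow s_0}\frac\Theta b
=\lim_{s\downarrow s_0}\frac{A}{b'(z)\,v}=\frac{H(s_0,v_0)}{v_0}. \]
The left member is $H_v(s_0,v_0)$, which is infinite if $v_0=1/s_0$. It is strictly larger than the right member, because $H(s_0,\cdot)$ is strictly convex and vanishes at $0$. This is a contradiction.

\medskip\noindent\emph{Step 5. The function $\xi$ is nowhere positive.}
Suppose $\xi(s_1)>0$. By \eqref{sign}, on $(s_0,s_1]$ we have $z\ge\xi\ge\xi(s_1)$ and $\theta'\ge0$. So $s_0=0$, and $\theta$, $\xi$ and $1/Y$ are bounded near $0$. By \eqref{EL}, so is $\nu\theta'$. Hence $\Omega(0+)=0$, and $\Omega$ vanishes identically. Now \eqref{mono} gives $\theta'\equiv0$ and $\theta(s_1)=0$. Thus $z$ is a constant $y>0$, and $A=0$, which means that $\eta=1+yb'(y)/b(y)$.

Such a constant is not a minimizer. Consider the profile $y+\varepsilon(s-\frac12)$ with $\varepsilon>0$ small. Its volume differs from that of $z$ by $O(\varepsilon^2)$, and $H(s,\varepsilon)=\nu\varepsilon^2/2+O(\varepsilon^3)$. So its deficit is
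\[ \cD(z)+\frac{\varepsilon^2b(y)}2\left[\E\big(S(1-S)\big)+\Var(S)\,\frac d{dy}\frac{y\,b'(y)}{b(y)}\right]+o(\varepsilon^2). \]
For the density $w$ we have $\E(S(1-S))=2j\Var S$. By \eqref{score}, the bracket equals
\[ (k-1)\Var(S)\,\frac d{dy}\,\frac y{e^y-1}<0, \]
which is again a contradiction.

\medskip
We conclude that $\xi\equiv0$. By \eqref{ids}, $\theta$ is constant and $z=\log(1+s(e^\theta-1))$ on $(s_0,1)$. Since $z>0$ there, $\theta>0$, and continuity gives $s_0=0$. So $z$ is an exponential profile. This proves Lemma~\ref{key}, and with it Theorem~\ref{main}. \qed

\section{Proof of Corollary~\ref{cor} and Theorem~\ref{minimax}}

The two deductions from the star order in the next proof are standard. The second is due to \citet{MOP}.

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Scale $R_{n,j}$ and $R_{n,j}^{\Exp}$ to have mean $1$. By Theorem~\ref{main}, the quantile function of the second minus that of the first changes sign at most once, from negative to positive. With equal means, this implies the inequality for all convex $\ell$. For \eqref{Cbound}, take $\ell(x)=x^2$, and recall that $R^{\Exp}_{n,j}$ is a sum of independent exponential variables with means $1/j,\dots,1/(n-j)$.

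(b) Let $Y_1,\dots,Y_m$ be independent copies of $R^{\Exp}_{n,j}$. We may take $T_i=\phi(Y_i)$, where $\phi=G^{-1}\circ G_0$ is increasing and $\phi(y)/y$ is nonincreasing. Arrange the $Y_i$ in increasing order. The $T_i$ are then in increasing order too. The differences $T_i/\bar T-Y_i/\bar Y$ sum to zero and change sign at most once, from positive to negative. So $(T_i/\bar T)$ is majorized by $(Y_i/\bar Y)$, and is therefore a convex combination of its permutations. If the latter vector is in $K$, so is the former.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}]
By \eqref{Cbound}, for every design the supremum of \eqref{var} is attained at the exponential population. We claim that quasi-ranges are never optimal there.

Let $j\ge2$ and $N\ge 2j$, and put $a=j-\frac12$ and $t=\log((N-a)/a)$. By convexity of $1/x$, we have $\sum_{i=j}^{N-j}1/i\le t$. Also
\[ \sum_{i=j}^{N-j}\frac1{i^2}\ge\frac{15}{16}\sum_{i=j}^{N-j}\frac1{i^2-\frac14}
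=\frac{15}{16}\Big(\frac1a-\frac1{N-a}\Big)=\frac{15\sinh t}{8N}. \]
Since $t^3\ge12t-16$ for $t>0$,
\[ \frac{\sinh t}{t^2}\ge\frac1t+\frac t6+\frac{t^3}{120}\ge\frac1t+\frac{4t}{15}-\frac2{15}\ge\frac4{\sqrt{15}}-\frac2{15}>\frac89 . \]
Hence $C_{N,j}(\Exp)<3N/5$. On the other hand, $N\ge4$ is a sum of parts $3$, $4$ and $5$. For these parts, $C_i(\Exp)/i$ equals $3/5$, $121/196$ and $25/41$ respectively, and each of these is at least $3/5$. So a subsample that uses a quasi-range can be replaced, with a strict gain, by subsamples that use ordinary ranges.

The minimax designs are thus the optimal partitions for the exponential population. The partitions listed in the theorem are optimal by \citet[Theorem 2.3]{SC}.
\end{proof}

\section{Proof of Theorem~\ref{four}}

We have $2R_3=|X_1-X_2|+|X_1-X_3|+|X_2-X_3|$. The covariance of two of these terms is at most $\frac12\Var R_2$ \citep{Hoe}. So $\E R_3=\frac32\E R_2$ and $\Var R_3\le\frac32\Var R_2$, which gives $C_2/2\le C_3/3$.

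For the other inequality, let $D_1,D_2,D_3$ be the spacings of a sample of size $4$. Write $e_i=\E D_i$, rescale so that $e_2=1$, and put
\[ x=e_1+e_3,\qquad\delta_{ii}=2e_i^2-\E D_i^2,\qquad\delta_{il}=e_ie_l-\E D_iD_l\quad(i<l), \]
\[ \Delta=\delta_{12}+\delta_{13}+\delta_{23}+\delta_{22}. \]
For log-concave densities, the negative correlation of spacings in the next lemma is due to \citet{BSW}.

\begin{lemma}\label{moments}
All the $\delta_{il}$ are nonnegative. Moreover
\[ \delta_{22}\le\frac13,\qquad\Delta=\frac43+e_1e_3-\frac{3x^2}8\le\frac43-\frac{x^2}8,\qquad\frac{28}{15}\le x<\frac{10}3 . \]
\end{lemma}

\begin{proof}
Lemma~\ref{spacing} gives $\delta_{ii}\ge0$, by the argument used for Corollary~\ref{cor}(a). For $i<l$, condition on $F(X_{i+1:4})=t$. Then $D_i$ and $D_l$ are independent. The first is an increment of $\psi_1(\,\cdot-\log t)$ and the second an increment of $\psi_2(\,\cdot-\log(1-t))$, over random intervals whose laws do not depend on $t$. By concavity, the conditional mean of $D_i$ is nondecreasing in $t$ and that of $D_l$ is nonincreasing. So $\delta_{il}\ge0$.

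Let $U_i=F(X_{i:4})$, so that $D_2=\int_0^1Q'(t)\,1\{U_2<t<U_3\}\,dt$. Given $U_2<t<U_3$, the mean of $U_3-U_2$ is $t/3+(1-t)/3$. Hence $\E[D_2(U_3-U_2)]=1/3$. Since $\E(U_3-U_2)^2=1/15$, the Cauchy--Schwarz inequality gives $\E D_2^2\ge5/3$, that is, $\delta_{22}\le1/3$.

Averaging $|X_1-X_2|\,|X_3-X_4|$ over the three pairings of the sample gives
\[ (\E R_2)^2=\tfrac23\,\E\big[(D_1+D_2)(D_2+D_3)\big]=\tfrac23\,(x+e_1e_3+2-\Delta). \]
Deleting one of the four observations at random gives $\E R_3=3x/4+1$, and so $\E R_2=x/2+2/3$. The formula for $\Delta$ follows. The upper bound on $\Delta$ follows from $e_1e_3\le x^2/4$, and then $\Delta\ge0$ gives $x<10/3$.

Finally, with $\nu=s(1-s)$ and $h(s)=(1-s)[Q'(s)+Q'(1-s)]$,
\[ e_1+e_3=\int_0^{1/2}\frac{4\nu(1-2\nu)}{1-s}\,h\,ds,\qquad e_2=\int_0^{1/2}\frac{6\nu^2}{1-s}\,h\,ds . \]
The function $h$ is nonincreasing, because $\psi_1$ and $\psi_2$ are concave. So is $(1-2\nu)/\nu$ on $(0,\frac12)$. By Chebyshev's integral inequality, the ratio of the two integrals is at least its value for constant $h$, which is $\frac7{24}\big/\frac5{32}=\frac{28}{15}$.
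\end{proof}

We must show that $\kappa\Var R_3>\Var R_4$, where
\[ \kappa=\frac34\Big(\frac{\E R_4}{\E R_3}\Big)^2=\frac{12(x+1)^2}{(3x+4)^2}\in\Big(1,\frac43\Big). \]
Let $M=e_1^2+e_2^2+e_3^2$. By Lemma~\ref{moments}, $M=\frac{11}3+\frac{x^2}4-2\Delta$. Let $\delta=\delta_{11}+\delta_{33}+2\delta_{12}+2\delta_{23}$. Deleting an observation at random shows that
\[ 4\E R_3^2=\E\big[(D_1+D_2)^2+(D_2+D_3)^2+2R_4^2\big]. \]
Expanding, we obtain
\[ \Var R_4=M-\delta-2\delta_{13}-\delta_{22},\qquad\Var R_3=M-\frac{x^2}{16}-\frac34\delta-\delta_{13}-\delta_{22}. \]
Therefore
\begin{align*}
\kappa\Var R_3-\Var R_4
&=(\kappa-1)(M-\delta_{22})-\frac{\kappa x^2}{16}+\Big(1-\frac{3\kappa}4\Big)\delta+(2-\kappa)\delta_{13}\\
&\ge(\kappa-1)(M-\delta_{22})-\frac{\kappa x^2}{16}+\Big(2-\frac{3\kappa}2\Big)(\Delta-\delta_{22})\\
&=(\kappa-1)\Big(\frac{11}3+\frac{x^2}4\Big)-\frac{\kappa x^2}{16}+\Gamma,
\end{align*}
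where $\Gamma=(4-7\kappa/2)\Delta-(1-\kappa/2)\delta_{22}$.

We claim that $\Gamma\ge1-\kappa$. If $\Delta\le1/3$, then $\delta_{22}\le\Delta$ gives $\Gamma\ge3(1-\kappa)\Delta\ge1-\kappa$. If $\Delta>1/3$, then $x<3$ by Lemma~\ref{moments}, so $\kappa<192/169<8/7$. The coefficient of $\Delta$ in $\Gamma$ is then positive, and $\delta_{22}\le1/3$ gives the claim.

Since $\kappa-1=(3x^2-4)/(3x+4)^2$, we arrive at
\[ (3x+4)^2\big(\kappa\Var R_3-\Var R_4\big)\ge-\frac32x^3+\frac{25}4x^2-\frac{32}3 . \]
The cubic is concave on $[28/15,\,10/3]$ and exceeds $1$ at both endpoints. So it is positive on that interval. \qed

\section{Conclusion}

Among bi-log-concave populations, the exponential gives the most variable range and quasi-ranges in the star order, at every sample size. Calculations made for that one population therefore give sharp bounds for the whole class. In particular, the rule of fours of \citet{SC} is minimax, and quasi-ranges do not improve on it. Theorem~\ref{four} also bears on their suggestion that subsamples of size $3$ are best for the $\chi^2$ distribution. This can be so only with fewer than two degrees of freedom, since the density is otherwise log-concave.

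We leave two questions open. The first is whether $G_0^{-1}\circ G$ is always convex, which would strengthen Theorem~\ref{main} to the convex transform order. The proof of Lemma~\ref{spacing} shows this for $n=2j$. The second is whether the exponential population or its reflection is extremal for differences of order statistics that are not symmetrically placed. Our proof of Lemma~\ref{rearr} uses the symmetry of $w$ and does not cover that case.

\end{document}
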